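# Mixed Type Symmetric Duality Without Separability: A Minimax Theorem and Its Converse

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mixed type symmetric dual programs have a Mond–Weir block and a Wolfe block of variables, and their kernel is usually a sum of two independent parts. We ask which coupled kernels can be allowed. For $C^1$ kernels with nonvanishing gradients in the Mond–Weir variables, first-order weak duality over all translated cones is equivalent to a convexity condition expressed by partial Legendre transforms. Kernels satisfying this condition have saddle points on all blockwise products of compact convex sets, whatever linear terms are added in the Wolfe variables. This follows from an extension of Sion's theorem to certain nonconvex level sets. The main result is the converse: under two coupling conditions on mixed second derivatives, no other $C^2$ kernel has this saddle point property, even on products of segments. Strong, converse and self duality follow under a boundedness condition.**

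***Index Terms*—Mixed symmetric duality, nonseparable kernels, minimax theorem, partial Legendre transform.**

## I. INTRODUCTION

Dantzig, Eisenberg and Cottle [1] studied symmetric dual programs of Wolfe type for convex–concave kernels. Mond and Weir [2] gave a different pair for pseudoconvex–pseudoconcave kernels. Chandra, Husain and Abha [3] combined the two, and Ahmad and Husain [4] treated the combination over cones. Verma, Mathur and Gulati [5] added higher-order terms, and a nondifferentiable version appears in [6].

The kernel in [5] is $f_1(x^1,y^1)+f_2(x^2,y^2)$, so the mixed pair consists of a Mond–Weir pair and a Wolfe pair that do not interact. This suggests a question that we have not found in the literature. *Which kernels does mixed duality admit when the blocks interact, and are they exactly the kernels for which a minimax theorem holds?*

Sion [7] proved the minimax theorem for quasiconvex–quasiconcave kernels that are semicontinuous in each variable separately. Debreu [8] allowed contractible sets of best replies for jointly continuous kernels. König [9] and Kindler [10] gave abstract criteria based on connectedness. Ricceri [11] related strict minimax inequalities to functions with two global minima, a link that is also used below. Shapley [12] showed that a matrix has a saddle point if all its $2\times2$ submatrices do.

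In this paper, Theorems 4.1 and 4.2 identify the kernels for which mixed weak duality holds over all translated cones. They need not be quasiconvex–quasiconcave, and Theorem 4.3 extends Sion's theorem to cover them. Theorem 4.4 is the converse for $C^2$ kernels satisfying two coupling conditions.

Even with a single block, this gives a converse of Sion's theorem that appears to be new. *If $f$ is $C^2$ and $\nabla_{xy}f$ has rank at least three on a dense set, then $f$ has a saddle point on every product of two segments if and only if it is quasiconvex–quasiconcave.* Rank two does not suffice.

## II. PREREQUISITES

As in [5], write $x=(x^1,x^2)\in R^{|J_1|}\times R^{|J_2|}=R^n$ and $y=(y^1,y^2)\in R^{|K_1|}\times R^{|K_2|}=R^m$. The polar of a cone $C$ is $C^*=\{z: z^Tx\le0\text{ for all }x\in C\}$.

A *box* is a product of nonempty compact convex sets, one in each block. It is a *rectangle* if its factors are segments or points. Let $S=S^1\times S^2\subset R^n$ have open convex factors, and let $\phi\in C^1(S)$ have block gradients $\nabla_1\phi$ and $\nabla_2\phi$.

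**Definition 2.1** The function $\phi$ is *mixed pseudoconvex* if, for all $u,x\in S$,

$$(x^1-u^1)^T\nabla_1\phi(u)\ge0\ \Rightarrow\ \phi(x)\ge\phi(u)+(x^2-u^2)^T\nabla_2\phi(u).\tag{2.1}$$

It is *higher-order mixed pseudoconvex* with respect to $g(u,r)$ if, for all $u,x,r$ and with $w=\nabla\phi(u)+\nabla_rg(u,r)$,

$$(x^1-u^1)^Tw^1\ge0\ \Rightarrow\ \phi(x)\ge\phi(u)+g(u,r)-r^T\nabla_rg(u,r)+(x^2-u^2)^Tw^2.\tag{2.2}$$

**Definition 2.2** The function $\phi$ is *mixed quasiconvex* if it is convex in $x^2$ and, for every $\lambda$, the partial Legendre transform

$$\phi_\lambda(x^1)=\inf_{x^2\in S^2}\{\phi(x^1,x^2)-\lambda^Tx^2\}\in[-\infty,\infty)$$

is quasiconvex.

**Definition 2.3** A function $\psi$ on a product $X_1\times\dots\times X_k$ of convex sets is *nested quasiconvex* if, for each $i$ and all fixed $x^1,\dots,x^{i-1}$, the function $x^i\mapsto\inf_{x^{i+1},\dots,x^k}\psi(x)$ is quasiconvex.

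The concave notions are obtained by changing the sign. We use Sion's theorem [7] in the following form. *Let $X,Y$ be nonempty compact convex subsets of Hausdorff topological vector spaces. If $f:X\times Y\to R$ is lower semicontinuous and quasiconvex in $x$, and upper semicontinuous and quasiconcave in $y$, then $\min_X\max_Yf=\max_Y\min_Xf$.*

A point $u$ of a convex set $D$ is *stationary* for $\psi$ if $\nabla\psi(u)^T(x-u)\ge0$ for all $x\in D$. The next lemma adapts a mountain pass argument of Pucci and Serrin [13].

**Lemma 2.1** Let $\psi$ be $C^1$ near a compact convex set $D\subset R^n$. If every stationary point is a local minimizer on $D$, then every stationary point is a global minimizer on $D$.

**Proof:** Suppose that $u$ is stationary, $x$ is a global minimizer, and $\psi(x)<\psi(u)$. Let $\gamma$ be the infimum of the levels at which $u$ and $x$ lie in one component of the sublevel set. Intersecting these nested components gives a compact connected set $\Gamma\subset\{\psi\le\gamma\}$ containing both points.

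The stationary points of $\Gamma$ with value $\gamma$ form a closed set. This set is also open in $\Gamma$, because nearby points of $\Gamma$ are again local minimizers with value $\gamma$. It omits $x$, so it is empty.

Let $P_D$ be the projection onto $D$, and put $e(z)=P_D(z-\nabla\psi(z))-z$. The continuous map $e$ vanishes exactly at the stationary points, and $\nabla\psi^Te\le-|e|^2$. Hence $\max(\gamma-\psi,|e|^2)\ge\delta$ on $\Gamma$ for some $\delta>0$. Uniformly on $\Gamma$, as $t\downarrow0$,

$$\psi(z+te(z))\le\psi(z)-t|e(z)|^2+o(t)\le\gamma-t\delta+o(t).$$

The image of $\Gamma$ under $z\mapsto z+te(z)$ is connected and contains $u$ and $x$. For small $t$ this contradicts the choice of $\gamma$. ∎

**Lemma 2.2** A mixed pseudoconvex function is mixed quasiconvex. If $\phi$ is mixed quasiconvex, then every function $\phi-\lambda^Tx^2$ is nested quasiconvex on every box in $S$.

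**Proof:** Both classes consist of functions convex in $x^2$, and both are preserved by adding linear functions of $x^2$. Let $\phi$ belong to either class, let $B\subset S^2$ be compact and convex, and put $H(a)=\min_B\phi(a,\cdot)$.

Take $a\in[a_0,a_1]$, a minimizer $b$ of $\phi(a,\cdot)$ on $B$, and $\lambda=\nabla_2\phi(a,b)$. For some $i\in\{0,1\}$,

$$\phi(a_i,b')\ge\phi(a,b)+\lambda^T(b'-b)\quad\text{for all }b'\in S^2.$$

In the first class, choose $i$ with $(a_i-a)^T\nabla_1\phi(a,b)\ge0$. In the second, choose $i$ with $\phi_\lambda(a_i)\ge\phi_\lambda(a)=\phi(a,b)-\lambda^Tb$.

Since $\lambda^T(b'-b)\ge0$ on $B$, we get $H(a_i)\ge H(a)$. Thus $H$ is quasiconvex, which proves the second assertion. The first follows by letting $B$ increase to $S^2$, since pointwise limits preserve quasiconvexity. ∎

## III. HIGHER-ORDER MIXED TYPE PROGRAMS WITH A COUPLED KERNEL

Let $f\in C^1(R^n\times R^m)$. Let $h(x,y,p)$ and $g(x,y,r)$ be differentiable in $p\in R^m$ and $r\in R^n$, respectively. We assume throughout that $h$ and $\nabla_ph$ vanish at $p=0$, and that $g$ and $\nabla_rg$ vanish at $r=0$.

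Given closed convex cones $C_1,\dots,C_4$ in the four blocks and vertices $\xi\in R^n$, $\zeta\in R^m$, put

$$X=\xi+C_1\times C_2,\qquad Y=\zeta+C_3\times C_4,$$
$$z=\nabla_yf(x,y)+\nabla_ph(x,y,p),\qquad w=\nabla_xf(u,v)+\nabla_rg(u,v,r).$$

**Primal Problem (MP):** Minimize

$$L(x,y,p)=f(x,y)+h(x,y,p)-p^T\nabla_ph(x,y,p)-(y^2-\zeta^2)^Tz^2$$

subject to

$$z^1\in C_3^*,\quad z^2\in C_4^*,\quad (y^1-\zeta^1)^Tz^1\ge0,\quad x\in X.\tag{3.1}$$

**Dual Problem (MD):** Maximize

$$M(u,v,r)=f(u,v)+g(u,v,r)-r^T\nabla_rg(u,v,r)-(u^2-\xi^2)^Tw^2$$

subject to

$$-w^1\in C_1^*,\quad -w^2\in C_2^*,\quad (u^1-\xi^1)^Tw^1\le0,\quad v\in Y.\tag{3.2}$$

For separable data and zero vertices this is the pair of [5], with two changes. The dual is written as a maximization with the signs that polar cones require, and the additional restrictions on $p,r,y^2,u^2$ are omitted. The choice $g=h=0$ gives the *first-order pair*.

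## IV. DUALITY THEOREMS

**Theorem 4.1 (Weak Duality).** The following are equivalent.

(i) For all cones and vertices, $L\ge M$ at all feasible points of (MP) and (MD).

(ii) Each $f(\cdot,v)$ is higher-order mixed pseudoconvex with respect to $g(\cdot,v,\cdot)$, and each $-f(x,\cdot)$ is higher-order mixed pseudoconvex with respect to $-h(x,\cdot,\cdot)$.

They imply that $f$ is mixed pseudoconvex in $x$ and mixed pseudoconcave in $y$. For the first-order pair they are equivalent to this property.

**Proof:** Assume (ii). For $x\in X$, the constraints (3.2) give $(x^1-u^1)^Tw^1\ge0$. By (2.2), $f(x,v)\ge M+(x^2-\xi^2)^Tw^2\ge M$. The same argument applies to (3.1). Thus feasible points satisfy

$$M(u,v,r)\le\inf_Xf(\cdot,v),\qquad \sup_Yf(x,\cdot)\le L(x,y,p),\tag{4.1}$$

and (i) follows.

Assume (i), and let $x,u,v,r$ satisfy $(x^1-u^1)^Tw^1\ge0$. Take $\xi=x$ and $\zeta=v$. Choose coordinate orthants $C_i$ with $-w\in C_1^*\times C_2^*$ and $\nabla_yf(x,v)\in C_3^*\times C_4^*$. Then $(x,v,0)$ and $(u,v,r)$ are feasible, and $L\ge M$ is the conclusion of (2.2). The other half of (ii) is symmetric.

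The last assertions follow by putting $p=r=0$. ∎

Part (d) of the next theorem extends the classical second-order test for pseudoconvexity, for which see Crouzeix and Ferland [14]. We use the following condition.

(T) If $\nabla_1\phi(u)=0$, then $\phi(x)\ge\phi(u)+\nabla\phi(u)^T(x-u)$ for all $x$ near $u$.

**Theorem 4.2 (Tests for Weak Duality).** For $\phi\in C^1(S)$, statements (a)–(c) are equivalent. For $\phi\in C^2(S)$, they are also equivalent to (d).

(a) $\phi$ is mixed pseudoconvex.

(b) For each $u$, (2.1) holds for all $x$ near $u$.

(c) $\phi$ is mixed quasiconvex and satisfies (T).

(d) $\phi$ satisfies (T), and $e^T\nabla^2\phi(u)e\ge0$ whenever $\nabla_1\phi(u)^Te^1=0$.

**Proof:** Statement (a) clearly implies (b) and (T). It implies (c) by Lemma 2.2, and (d) by taking $x=u+te$ in (2.1).

For the converses, note that (a) follows from this property:

(∗) For every $\lambda$, each stationary point of $\psi=\phi-\lambda^Tx^2$ on a rectangle is a local minimizer there.

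Indeed, suppose that $u,x$ satisfy the premise of (2.1), and take $\lambda=\nabla_2\phi(u)$. Then $u$ is stationary on $[u^1,x^1]\times[u^2,x^2]$, and Lemma 2.1 gives $\psi(x)\ge\psi(u)$.

*(b) implies (a).* On a rectangle, stationarity holds in each block separately. Therefore (b) gives (∗).

*(c) implies (b).* By (T), we may suppose that $q=\nabla_1\phi(u)\ne0$. Put $\lambda=\nabla_2\phi(u)$, so that $\phi_\lambda(u^1)=\phi(u)-\lambda^Tu^2$. If $q^T(x^1-u^1)>0$, then $\phi_\lambda(u^1-t(x^1-u^1))<\phi_\lambda(u^1)$ for small $t>0$. Quasiconvexity gives

$$\phi_\lambda(u^1)\le\phi_\lambda(x^1)\le\phi(x)-\lambda^Tx^2,$$

as required. If $q^T(x^1-u^1)=0$, replace $x^1$ by $x^1+tq$ and let $t\downarrow0$.

*(d) implies (b).* Suppose first that the Hessian inequality is strict for $e\ne0$. If (∗) fails at $u$, there are points $x_k\to u$ of the rectangle with $\psi(x_k)<\psi(u)$. Let $e$ be a limit point of $(x_k-u)/|x_k-u|$. Both block terms of $\nabla\psi(u)^T(x_k-u)$ are nonnegative. Taylor's formula therefore gives $\nabla_1\phi(u)^Te^1=0$ and $e^T\nabla^2\phi(u)e\le0$, a contradiction. So the strict inequality implies (a).

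In general, we may again suppose that $q=\nabla_1\phi(u)\ne0$. Put

$$\Phi(x)=(x^1+\varepsilon|x^1-u^1|^2q,\ x^2),\qquad \phi^\varepsilon(x)=\phi(\Phi(x))+\varepsilon|x^2-u^2|^2.$$

With $\tilde e=D\Phi(x)e$, and with the derivatives of $\phi$ taken at $\Phi(x)$, we have $(\nabla_1\phi^\varepsilon)^Te^1=(\nabla_1\phi)^T\tilde e^1$ and

$$e^T\nabla^2\phi^\varepsilon e=\tilde e^T\nabla^2\phi\,\tilde e+2\varepsilon|e^1|^2q^T\nabla_1\phi+2\varepsilon|e^2|^2.$$

For all small $\varepsilon>0$, the strict inequality thus holds on a fixed product of small open balls about $u$. Hence $\phi^\varepsilon$ satisfies (2.1) there. It has the same value and gradient at $u$ as $\phi$, so letting $\varepsilon\downarrow0$ gives (b). ∎

**Theorem 4.3 (Minimax Theorem).** Let $U=X_1\times\dots\times X_k$ and $V=Y_1\times\dots\times Y_l$, where the factors are nonempty compact convex subsets of Hausdorff topological vector spaces. Let $F:U\times V\to R$ be lower semicontinuous and nested quasiconvex in $x$, and upper semicontinuous and nested quasiconcave in $y$. Then

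$$\min_U\max_VF=\max_V\min_UF.$$

**Proof:** We use induction on $k+l$. The case $k=l=1$ is Sion's theorem. By symmetry, we may assume that $l\ge2$. Write $y=(y^1,y')$ and put

$$G(x,y^1)=\max_{y'}F(x,y^1,y').$$

Then $G$ is lower semicontinuous in $x$. It is quasiconcave in $y^1$ by hypothesis, and upper semicontinuous in $y^1$ by compactness.

We claim that $G$ is nested quasiconvex in $x$. Fix $y^1$ and $x^1,\dots,x^{i-1}$, and write $x'=(x^{i+1},\dots,x^k)$. For each $x^i$, the kernel $(x',y')\mapsto F$ satisfies the hypotheses with fewer blocks. Hence

$$\min_{x'}G=\max_{y'}\min_{x'}F,$$

an identity that is trivial when $i=k$. The right side is a supremum of quasiconvex functions of $x^i$, which proves the claim.

Now apply the induction hypothesis to $G$, and then to $F$ with $y^1$ fixed:

$$\min_x\max_{y^1}G=\max_{y^1}\min_x\max_{y'}F=\max_{y^1}\max_{y'}\min_xF.\qquad∎$$

For jointly continuous kernels in finite dimensions, a topological fixed point argument as in [8] is an alternative. Section V(e) shows that contractible level sets are not enough under separate semicontinuity.

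The converse requires that $x$ and $y$ interact. We use two coupling conditions.

(C1) On a dense set, $\nabla_{x^1}f\ne0$, $\nabla_{y^1}f\ne0$, and the bilinear form $\nabla_{x^1y^1}f$ is not identically zero on $(\nabla_{x^1}f)^\perp\times(\nabla_{y^1}f)^\perp$.

(C2) On a dense set, $\nabla_{x^2y^2}f\ne0$.

Condition (C1) requires $|J_1|,|K_1|\ge2$. With $\alpha=\nabla_{x^1}f$ and $\beta=\nabla_{y^1}f$, its pointwise requirement is

$$(|\alpha|^2I-\alpha\alpha^T)\,\nabla_{x^1y^1}f\,(|\beta|^2I-\beta\beta^T)\ne0.$$

Thus both pointwise requirements define open sets. For a real analytic kernel, each needs to be checked at only one point.

**Theorem 4.4 (Converse Minimax Theorem).** Let $f\in C^2(R^n\times R^m)$ satisfy (C1) and (C2). Omit (C1) if $|J_1|=|K_1|=0$, and omit (C2) if $|J_2|=|K_2|=0$. The following are equivalent.

(i) For all $\lambda,\mu$, the kernel $f-\lambda^Tx^2-\mu^Ty^2$ has a saddle point on every product of two rectangles.

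(ii) The same holds on every product of two boxes.

(iii) $f$ is mixed quasiconvex in $x$ and mixed quasiconcave in $y$.

If $\nabla_{x^1}f$ and $\nabla_{y^1}f$ vanish nowhere, these are also equivalent to weak duality of the first-order pair for all cones and vertices.

**Proof:** Lemma 2.2 and Theorem 4.3 show that (iii) implies (ii), even without (C1) and (C2). Clearly (ii) implies (i). The last assertion follows from Theorems 4.1 and 4.2.

Assume (i). By symmetry, it suffices to prove mixed quasiconvexity in $x$. Write $x=(a,b)$ and $y=(c,d)$, and denote derivatives by subscripts.

*Step 1: Two minimizers.* Suppose that $f(\cdot,y)-\lambda^Tb$ has exactly two minimizers $x,x'$ on a rectangle $D$. We claim that

$$f_d(x,y)=f_d(x',y),\tag{4.2}$$
$$f_c(x,y)\text{ and }f_c(x',y)\text{ are linearly dependent.}\tag{4.3}$$

If either fails, there are $\mu$ and a direction $e$ within one block of $y$ such that $F=f-\lambda^Tb-\mu^Td$ satisfies

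$$\partial_eF(x,y)>0>\partial_eF(x',y).$$

Put $\gamma=\min_DF(\cdot,y)$ and $Q=[y-\varepsilon e,y+\varepsilon e]$, with $\varepsilon$ small. At each point of $Q$, one of $F(x,\cdot)$ and $F(x',\cdot)$ is at most $\gamma$. On the other hand, $\max_QF(x'',\cdot)>\gamma$ for every $x''\in D$. For the two minimizers this follows from the nonzero derivatives, and for all other points it follows by evaluating at $y$. So $F$ has no saddle point on $D\times Q$, contrary to (i).

We also need a stability observation. Call a $C^1$ function on $[0,1]^j$, where $j=1$ or $2$, a *double well* if its minimizers are exactly $(0,\dots,0)$ and $(1,\dots,1)$, and its partial derivatives are positive at the first corner and negative at the second. A $C^1$-small perturbation that keeps these two corner values equal is again a double well. Indeed, the signs of the derivatives persist near the two corners, and elsewhere the function exceeds its minimum by a fixed amount.

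*Step 2: $f$ is convex in $b$.* Otherwise $f_{bb}$ has a negative direction somewhere. Then $f(\cdot,y)$ is strictly concave on $\{a\}\times[b,b']$ for all $(a,b,b',y)$ in a nonempty open set on which $b\ne b'$. Choose $\lambda$ to equalize the two end values. By (4.2), $f_d(a,b,y)=f_d(a,b',y)$ on this open set. Differentiating in $b$ contradicts (C2).

*Step 3: $f$ is quasiconvex in $a$.* Otherwise, for some $(b,y)$, the function $f(\cdot,b,y)$ exceeds both end values at an interior point of a segment. By Sard's theorem, choose a regular value of this restriction between the larger end value and that interior value. Let $a,a'$ be the nearest points on either side at which the regular value is taken. The restriction to $[a,a']$ is a double well.

Let $\Sigma$ consist of the nearby quadruples $(a,a',b,y)$ with $f(a,b,y)=f(a',b,y)$. By stability, (4.3) holds throughout $\Sigma$. Since $f_a\ne0$ at both ends, the implicit function theorem shows that the projections of $\Sigma$ to $(a,b,y)$ and to $(a',b,y)$ are open maps. Hence some point of $\Sigma$ has both projections in the open dense set given by (C1).

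Fix $a',b,y$ at this point, and put $q=f_c(a',b,y)\ne0$. By (4.3), $f_c(\cdot,b,y)$ is a multiple of $q$ along the level hypersurface of $f(\cdot,b,y)$ near $a$. Differentiating along the hypersurface gives $k^Tf_{ac}e=0$ at $(a,b,y)$ for all $k\perp f_a$ and $e\perp q$. Since $q^\perp=f_c(a,b,y)^\perp$, this contradicts (C1).

If only one type of block is present, the proof is complete.

*Step 4: The partial Legendre transforms are quasiconvex.* Suppose not. Then there are $y$, $\lambda$ and affinely parametrized segments $a_t$, $b_s$ such that

$$\psi(t,s)=f(a_t,b_s,y)-\lambda^Tb_s,\qquad H(t)=\min_{0\le s\le1}\psi(t,s)$$

satisfy $H(t^*)>\max(H(0),H(1))$ for some $t^*\in(0,1)$. Step 3 gives $b_0\ne b_1$. By changing $\lambda$, we can therefore add any term $\tau s$ to $\psi$, up to a constant.

For fixed $t$, the convex function $\psi(t,s)+\tau s$ has a unique minimizer for all but countably many $\tau$. By Fubini's theorem, after a small change of $\lambda$ the minimizer is unique for almost every $t$.

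The function $H$ is Lipschitz. It therefore maps null sets, and also the set $\{H'=0\}$, to null sets. So we can choose $\gamma$ strictly between $\max(H(0),H(1))$ and $H(t^*)$ with the following property: whenever $H(t)=\gamma$, the minimizer is unique and $H'(t)$ exists and is nonzero.

Let $t_0<t^*<t_1$ be the nearest points with $H=\gamma$, and let $s_0,s_1$ be the corresponding minimizers. Since $\psi(\cdot,s_i)\ge H$ with equality at $t_i$,

$$\psi_t(t_0,s_0)=H'(t_0)>0>H'(t_1)=\psi_t(t_1,s_1).$$

Step 3 gives $s_0\ne s_1$. Reversing $s$ if necessary, assume that $s_0<s_1$. The only minimizers of $\psi$ on $[t_0,t_1]\times[s_0,s_1]$ are $(t_0,s_0)$ and $(t_1,s_1)$. Convexity and uniqueness give

$$\psi_s(t_0,s)>0>\psi_s(t_1,s)\qquad(s_0<s<s_1).$$

For small $\delta>0$, choose $s_0<\sigma_0<\sigma_1<s_1$ with $\psi(t_0,\sigma_0)=\psi(t_1,\sigma_1)=\gamma+\delta$. The part of the rectangle where $\psi\le\gamma+\delta$ lies in small neighbourhoods of the two minimizers, where $\psi_t$ keeps its sign. The displayed inequalities now show that $\psi$ is a double well on $[t_0,t_1]\times[\sigma_0,\sigma_1]$, after rescaling.

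Let $x,x'$ be the two minimizing corners. Their $b$-components differ. After any small change of $(x,x',y)$, a small change of $\lambda$ therefore restores equality of the corner values. By stability and (4.2), $f_d(x,y)=f_d(x',y)$ on an open set of triples $(x,x',y)$. Differentiating in $b$ contradicts (C2). ∎

**Theorem 4.5 (Strong and Converse Duality).** Assume condition (ii) of Theorem 4.1. Suppose that, for some $(x_0,y_0)\in X\times Y$, the set

$$E=\{(x,y)\in X\times Y: f(x,y_0)\le f(x_0,y)\}$$

is bounded. Then:

(I) There is $(\bar x,\bar y)$ such that $(\bar x,\bar y,0)$ is optimal for both (MP) and (MD), with $L=M=f(\bar x,\bar y)$.

(II) If $(x,y,p)$ is optimal for (MP), then $(x,\bar y,0)$ is optimal for both problems. If $(u,v,r)$ is optimal for (MD), then $(\bar x,v,0)$ is optimal for both problems.

**Proof:** Intersect each of the four translated cones with closed balls of increasing radius. By Lemma 2.2 and Theorem 4.3, $f$ has a saddle point on each resulting product. Once the product contains $(x_0,y_0)$, these saddle points lie in $E$. A limit point $(\bar x,\bar y)$ is a saddle point on $X\times Y$.

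At any saddle point, the first-order conditions give the cone constraints in (3.1) and (3.2), together with

$$(\bar x^i-\xi^i)^T\nabla_{x^i}f=(\bar y^i-\zeta^i)^T\nabla_{y^i}f=0,\qquad i=1,2.$$

With $p=r=0$, the point is thus feasible for both problems and $L=M=f$. Weak duality gives (I).

If $(x,y,p)$ is optimal for (MP), then (4.1) gives $\sup_Yf(x,\cdot)\le f(\bar x,\bar y)=\inf_Xf(\cdot,\bar y)$. Hence $(x,\bar y)$ is a saddle point, and the preceding paragraph applies. The other half of (II) is symmetric. ∎

**Theorem 4.6 (Self Duality).** Let $C_1=C_3$, $C_2=C_4$, $\xi=\zeta$, $f(x,y)=-f(y,x)$ and $h(x,y,p)=-g(y,x,p)$. Then (MP) is self-dual. Under the hypotheses of Theorem 4.5, its optimal value is zero and is attained at a point $(\bar x,\bar x,0)$.

**Proof:** The substitution $(x,y,p)=(v,u,r)$ gives $z=-w$ and $L=-M$, and turns (3.1) into (3.2). If $(\bar x,\bar y)$ is a saddle point, so is $(\bar y,\bar x)$. Saddle points are interchangeable, so $(\bar x,\bar x)$ is one as well, and its value is zero. ∎

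## V. SPECIAL CASES

(a) *Coupled kernels.* Let $q(x^1,y^1)$ be $C^1$ and pseudoconvex–pseudoconcave. Let $\Psi(t,x^2,y^2)$ be $C^1$ and convex–concave in $(x^2,y^2)$, with $\Psi_t>0$. Then $f=\Psi(q,x^2,y^2)$ is mixed pseudoconvex in $x$. Indeed, the premise of (2.1) implies that $q$ does not decrease, and convexity in $x^2$ gives the conclusion. Similarly, $f$ is mixed pseudoconcave in $y$.

The choice $\Psi=t+f_2$ gives the kernels of [5] in the first-order case with $\eta(x,u)=x-u$. A nonseparable example, with $a,c\in R^2$ and $b,d\in R$, is

$$f=e^q(1+b^2)-e^{-q}(1+d^2)+bd,\qquad q=|a|^2-|c|^2+a^Tc.$$

For zero vertices it satisfies the boundedness condition of Theorem 4.5, with $x_0=y_0=0$. It is not quasiconvex in $x$, because $s^{-2}f(a,sb,0,0)$ tends to the nonquasiconvex function $b^2e^{|a|^2}$ as $s\to\infty$.

(b) *A converse of Sion's theorem.* Let $|J_2|=|K_2|=0$, let $f$ be $C^2$, and suppose that $\operatorname{rank}\nabla_{xy}f\ge3$ on a dense set. Neither gradient can vanish on an open set, and restriction to two hyperplanes lowers the rank by at most two. So (C1) holds. By Theorem 4.4, $f$ has a saddle point on every product of two segments if and only if it is quasiconvex–quasiconcave.

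(c) *The coupling conditions cannot be dropped.* Consider

$$f=\frac{\alpha(x)+\beta(y)}{\gamma(x)+\delta(y)},\qquad\gamma,\delta>0,$$

with continuous data, on any compact product $U\times V$. Choose $\theta$ with $\min_U(\alpha-\theta\gamma)+\max_V(\beta-\theta\delta)=0$. A minimizer and a maximizer in this equation form a saddle point.

The kernel $(\sin x_1+y_1)/(e^{x_2}+e^{y_2})$ on $R^2\times R^2$ is of this form. Its mixed Hessian has rank two wherever $\cos x_1\ne0$, and it is not quasiconvex in $x$. Thus (C1) cannot be dropped, and the rank in (b) is best possible. Kernels $\alpha(x^2)+\beta(y^2)$ with nonconvex $\alpha$ show that (C2) cannot be dropped.

(d) *No change of variables reduces Theorem 4.3 to Sion's theorem.* On $[0,4\pi]^2\times[-1,1]$, take

$$F(a,b,d)=d(b-a)+\tfrac12d^2(\sin a-1).$$

It is concave in $d$. For each $d$ it is a monotone function of $a$ plus a linear function of $b$, so Theorem 4.3 applies. The sets $\{F(\cdot,\cdot,\pm1)\le-\frac12\}$ intersect in the disconnected set $\{|b-a|\le-\frac12\sin a\}$. Hence no homeomorphism in $(a,b)$ makes all sections quasiconvex.

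(e) *Contractibility cannot replace nestedness, even on one side.* Let $U=[0,4]\times[0,1]$ and let $V$ be a closed disc. Cover $\partial V$ by open arcs $A_1,\dots,A_4$ such that cyclically consecutive arcs meet in one arc and opposite arcs are disjoint. Identify $O=A_4\cap A_1$ with $(0,1)$. Define $Z(y)\subset U$ as follows.

- If $y$ is interior to $V$, let $Z(y)=U$.
- If $y\in\partial V\setminus O$, let $Z(y)$ be the union of the segments $[i-1,i]\times\{0\}$ with $y\in A_i$.
- If $y\in O$, let $Z(y)=\{x: x_1\notin(1,3)\text{ or }x_2\ge1/k\}$, where $k$ is the largest positive integer with $y<1/k$.

Put $F(x,y)=0$ for $x\in Z(y)$, and $F(x,y)=1$ otherwise. Each $Z(y)$ is closed and nonempty, and its projection on the $x_1$-axis and its vertical sections are intervals. So $F$ is lower semicontinuous and nested quasiconvex in $x$.

The set $\{y\in\partial V: x\in Z(y)\}$ is an arc $(0,1/k)\subset O$ when $x_2>0$. It is one arc $A_i$, or the union of two consecutive ones, when $x_2=0$. Hence $\{y: F(x,y)=1\}$ is always a nonempty closed arc. So $F$ is upper semicontinuous in $y$, and its nonempty superlevel sets are contractible. Nevertheless, $\min_U\max_VF=1$ and $\max_V\min_UF=0$.

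## VI. CONCLUSION

Mixed type symmetric duality does not require a separable kernel. For $C^2$ kernels satisfying (C1) and (C2), with nonvanishing Mond–Weir gradients, three properties coincide: first-order weak duality over all translated cones, mixed quasiconvexity–quasiconcavity, and the existence of saddle points on all boxes under linear perturbations of the Wolfe variables. The Hessian test of Theorem 4.2 decides all three.

We have not classified the kernels that have the saddle point property but violate a coupling condition. This leaves out, in particular, one-dimensional Mond–Weir blocks.
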